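# Exploiting Imperfect $d$-Separators with Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an observed variable with $D$ values $d$-separates $K$ interventions from a reward, bandit regret over $T$ rounds falls from order $\sqrt{KT}$ to order $\sqrt{DT}$. Existing adaptive guarantees treat this structure as all or nothing: once a single intervention violates it, only the worst-case bound remains. We grade environments by the number $s$ of violations that exceed a tolerance $\varepsilon$, counting both direct effects and errors in the supplied marginals. Let $m=\lceil K/D\rceil$. For any nondecreasing sequence with $DT\sum_{s<m}1/B_s\le B_0$, we give one algorithm whose regret is $O(\min\{B_s+\varepsilon T,\,B_{m-1}\})$ for all $s$ and $\varepsilon$ at once. Conversely, every algorithm is dominated by one of these up to a universal constant. In particular, the rate $\sqrt{DT}$ survives a bounded number of arbitrarily invalid suboptimal interventions, and the optimal benign and worst-case trade-off is retained.

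## 1 Introduction

An experimenter with many interventions can learn quickly if all of them act on the outcome through one observed variable, because every trial is then informative about many interventions. This is an assumption about each intervention, so it becomes less credible as their number grows. Among thousands of genome edits, for instance, a few may well have off-target effects. Can we keep the benefit of causal structure when it holds for most interventions, without knowing which ones or how many?

Consider a bandit with $K$ actions and a post-action context taking $D$ values. Bilodeau, Wang, and Roy [2] call an environment *conditionally benign* if the law of the reward given the context does not depend on the action. Their main theorem shows that one algorithm, HAC-UCB, has regret $\tilde O(\sqrt{DT}+\varepsilon T)$ in such environments when given $\varepsilon$-accurate context marginals, and regret $\tilde O(T^{3/4}\sqrt{KD})$ in all environments. For exact marginals, Liu, Attias, and Roy [14] reduced the second bound to $\tilde O(K\sqrt{T/D})$ and proved this trade-off optimal up to logarithms.

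Both results distinguish only two kinds of environment. Suppose that $D=2$, that $K$ is of order $\sqrt T$, and that one suboptimal action has a direct effect on the reward. Then both worst-case bounds above are vacuous, and no tuning of [14] guarantees less than order $T^{3/4}$. We show that regret $O(\sqrt T)$ is attainable.

**Contributions.** We introduce the *$(s,\varepsilon)$-benign* property. It holds whenever the hypotheses of [2] become true after deleting $s$ suboptimal actions, and it is strictly weaker than those hypotheses even for $s=0$. We give an algorithm, Pool-MD, that (a) improves both bounds in the main theorem of [2] and removes its restrictions on $T$ and $\varepsilon$, (b) extends the faster bound to every $(s,\varepsilon)$ without knowledge of either parameter, and (c) has a variant for time-varying rewards. We then prove matching lower bounds. Together these determine, up to universal constants, which regret guarantees can hold simultaneously over the whole two-parameter family.

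**Impact.** The impossibility results of [2, 14] use a single violating action, which might suggest that one violation is as harmful as many. In those constructions, however, the violating action is optimal. Our results show that violations by suboptimal actions have a graded cost: each is as expensive as $D$ unstructured actions, until the total reaches $K$.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal A$ and $\mathcal Z$ have sizes $K$ and $D$, with $2\le D\le K$. An environment $\nu$ assigns to each action $a$ a law $\nu_a$ on $\mathcal Z\times[0,1]$. In round $t\in[T]$, the experimenter chooses $A_t$ and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. Write
$$q_a=\nu_a(Z),\qquad \mu_a=\mathbb E_{\nu_a}[Y],\qquad \theta_a(z)=\mathbb E_{\nu_a}[Y\mid Z=z],$$
with $\theta_a(z)=0$ if $q_a(z)=0$. With $\mu^*=\max_a\mu_a$, the regret is
$$R_\nu(T)=T\mu^*-\mathbb E\sum_{t=1}^T\mu_{A_t}.$$
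Policies may randomize, in both our upper and our lower bounds.

The experimenter is supplied with approximate marginals $\tilde q=(\tilde q_a)_{a\in\mathcal A}$. Put $\varepsilon_a=\|\tilde q_a-q_a\|_1$. As in [2], the marginals are *$\varepsilon$-close* if $\varepsilon_a\le\varepsilon$ for every $a$. We write $e_x$ for the point mass at $x$, and $\lesssim$ for inequality up to a universal constant.

**Definition 2.1.** Let $m=\lceil K/D\rceil$. A *profile* is a sequence $0<B_0\le\dots\le B_{m-1}\le\infty$ with $B_0$ finite, extended by $B_s=B_{m-1}$ for $s\ge m$. It is *admissible* if
$$DT\sum_{s=0}^{m-1}\frac1{B_s}\le B_0. \tag{2.1}$$

By monotonicity, an admissible profile satisfies
$$(s+1)DT\le B_0B_s\quad(s<m),\qquad KT\le B_0B_{m-1}. \tag{2.2}$$

### 2.2 The Pooling Algorithm

Fix an admissible profile and put $\rho_s=B_s/T$. We assume $\rho_0\le1$, since otherwise our upper bounds hold for any policy. For each *level* $i\in\{0,\dots,\lfloor\log_2(1/\rho_0)\rfloor\}$, let
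$$n_i=\#\{s<m:\rho_s\le2^{-i}\}\ge1 .$$
Draw a group label $h_i(a)$ uniformly from $[4n_i]$, independently over levels and actions.

The algorithm stores rewards in *cells*. Each cell $x$ has a queue and a *price* $\lambda(x)\in(0,1]$.

| Cell | Index | Price |
|---|---|---|
| shared | $(z,i,g)$, with $z\in\mathcal Z$, $i$ a level, $g\in[4n_i]$ | $2^{-i}$ |
| safe | $a^\circ$, with $a\in\mathcal A$ (omitted if $\rho_{m-1}>1$) | $\rho_{m-1}$ |
| quarantine | $a^\bullet$, with $a\in\mathcal A$ | $\rho_0$ |

A *route* is a map $\phi$ from contexts to cells. Actions start unflagged and may later be flagged permanently. The routes available to action $a$ are:

- the constant route to $a^\circ$, if that cell exists;
- while $a$ is unflagged, every *shared route* $z\mapsto(z,i(z),h_{i(z)}(a))$, where $i(\cdot)$ assigns a level to each context;
- once $a$ is flagged, the constant route to $a^\bullet$.

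A pair $(a,\phi)$ has *nominal law* $\sum_z\tilde q_a(z)e_{\phi(z)}$. Let $\mathcal P_t$ be the convex hull of the nominal laws available in round $t$, and let $\mathcal X_t$ be the union of their supports.

**Algorithm 1: Pool-MD.** Start with empty queues, weights $w(x)=1/(T\lambda(x)^2)$, vectors $S_a=0\in\mathbb R^{\mathcal Z}$, and $Q=0$. For $t=1,\dots,T$, as long as $Q<3\sqrt{KT}$:

1. Let $p_t$ minimize $\sum_{x\in\mathcal X_t}\big(p(x)/\sqrt{w(x)}-2\sqrt{p(x)}\big)$ over $p\in\mathcal P_t$.
2. Draw an available pair $(A_t,\phi_t)$ from a mixture whose average nominal law is $p_t$. Play $A_t$, observe $Z_t$, and append $Y_t$, **unread**, to the queue of $\phi_t(Z_t)$.
3. Independently draw $\tilde Z_t\sim\tilde q_{A_t}$ and set $x_t=\phi_t(\tilde Z_t)$. Remove the oldest reward from the queue of $x_t$ and call it $\tilde Y_t$. If that queue is empty, set $\tilde Y_t=1$ and increase $Q$ by one.
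4. For $x\in\mathcal X_t$, set
$$\hat\ell_t(x)=\frac{\mathbb I\{x_t=x\}(1-\tilde Y_t)}{p_t(x)}+5\lambda(x),\qquad \frac1{\sqrt{w(x)}}\leftarrow\frac1{\sqrt{p_t(x)}}+\frac{\hat\ell_t(x)}{\sqrt T}.$$
5. If $\phi_t$ is shared, add $e_{Z_t}-\tilde q_{A_t}$ to $S_{A_t}$. Flag $A_t$ if $\|S_{A_t}\|_2>2/\rho_0$.

In any remaining rounds, run a standard bandit algorithm with regret at most $3\sqrt{KT}$ (see Appendix A.1).

Informally, a shared cell pools the rewards that a random group of actions produces at one context. Levels with few groups share a lot of information but are easily contaminated. Levels with many groups are more likely to isolate the optimal action from the violators, and their higher price limits how much they are explored. The queues keep the importance weights exact even when $\tilde q$ is wrong. Errors in $\tilde q$ then show up as empty queues, and Step 5 quarantines the actions responsible.

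## 3 The $(s,\varepsilon)$-Benign Property

Say that $a'$ *$\varepsilon$-undercuts* $a$ at $z$ if $q_a(z)q_{a'}(z)>0$ and $\theta_{a'}(z)<\theta_a(z)-\varepsilon$.

**Definition 3.1.** The pair $(\nu,\tilde q)$ is *$(s,\varepsilon)$-benign* if some optimal action $a^*$ satisfies both of the following.

1. For each $z$, at most $s$ actions $\varepsilon$-undercut $a^*$ at $z$.
2. $\varepsilon_{a^*}\le\varepsilon$, and at most $s$ actions have $\varepsilon_a>\varepsilon$.

**Lemma 3.2.** *Suppose that, after deleting at most $s$ suboptimal actions, $\nu$ is conditionally benign and the marginals are $\varepsilon$-close. Then $(\nu,\tilde q)$ is $(s,\varepsilon)$-benign.*

Indeed, only deleted actions can be counted in either part of the definition.

The converse fails for two reasons. The exceptional actions may differ from one context to another. Also, actions whose conditional means *exceed* those of $a^*$ are not counted in the first condition. For example, if the best treatment also has the heaviest side effects at every context, the pair can be $(0,0)$-benign even though no two actions have the same conditional reward law.

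Every pair is $(K-1,2)$-benign, so the family also includes the worst case.

## 4 Analysis of Regret

We first recall the two guarantees that we improve. Proofs of the new results in this section are in Appendix A.

**Theorem 4.1** (Theorem 4.7 of [2]). *If $T\ge25K^2$, then HAC-UCB always has regret $\lesssim T^{3/4}\sqrt{KD}\log T$. If, in addition, $\nu$ is conditionally benign and the marginals are $\varepsilon$-close with $\varepsilon\le T^{-1/4}\sqrt{KD\log T}$, then its regret is $\lesssim\sqrt{DT\log T}+\sqrt T\log T+\varepsilon T\sqrt{\log T}$.*

**Theorem 4.2** (Section 3 of [14]). *Let $b_1\ge\sqrt{DT}$, $b_2\ge\sqrt{KT}$, and $b_1b_2\ge KT$. Given exact marginals, some algorithm has regret $\lesssim b_1\log T$ in conditionally benign environments and $\lesssim b_2\log T$ in all environments.*

Our bound covers every number and size of violations, and holds at every horizon.

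**Theorem 4.3 (Main Result).** *For every $T$, every admissible profile, and every pair $(\nu,\tilde q)$, Pool-MD satisfies*
$$R_\nu(T)\le54B_{m-1}.$$
*Moreover, for every integer $s\ge0$ and every $\varepsilon\ge0$ such that $(\nu,\tilde q)$ is $(s,\varepsilon)$-benign,*
$$R_\nu(T)\le94B_s+6\varepsilon T.$$

Two choices of profile are particularly useful.

**Corollary 4.4.** *Let $b\ge\sqrt{DT}$. Pool-MD can be tuned to have regret $\lesssim b+KT/b$ on all pairs and regret $\lesssim b+\varepsilon T$ on $(0,\varepsilon)$-benign pairs for every $\varepsilon$, together with either of the following guarantees.*

*(a) For one chosen $s\ge1$ and all $\varepsilon$, the regret on $(s,\varepsilon)$-benign pairs is $\lesssim b+sDT/b+\varepsilon T$.*

*(b) For all $s$ and $\varepsilon$, the regret on $(s,\varepsilon)$-benign pairs is $\lesssim b+sDT\log(em)/b+\varepsilon T$.*

**Remark 4.5.** Taking $b=\sqrt{DT}$ in (b) gives an algorithm with the same inputs as HAC-UCB and
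$$R_\nu(T)\lesssim\min\Big\{\big(1+s\log(em)\big)\sqrt{DT}+\varepsilon T,\ \ K\sqrt{T/D}\Big\}.$$
When $T\ge25K^2$, we have $K\sqrt{T/D}\le T^{3/4}\sqrt K$, so both parts of Theorem 4.1 are improved. Taking $b=\min\{b_1,\sqrt{KT}\}$ recovers Theorem 4.2. For $s\ge1$, neither earlier theorem offers anything beyond its worst-case bound.

With exact marginals, the rewards need not be identically distributed.

**Theorem 4.6.** *Let round $t$ use an environment $\nu^t$, where $\nu^1,\dots,\nu^T$ are fixed in advance and all have marginals $\tilde q$. Measure regret against an action $a^*$ with the largest total mean. Run Pool-MD with $\tilde Z_t=Z_t$ and without Step 5. Its regret is at most $54B_{m-1}$. If, for each $z$, at most $s$ actions ever $\varepsilon$-undercut $a^*$ at $z$, then its regret is also at most $94B_s+6\varepsilon T$.*

## 5 Adaptivity to Violations of Causal Structure

We now show that Theorem 4.3 cannot be improved beyond constants. Proofs are in Appendix B.

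### 5.1 Guarantees of a Generic Algorithm

Fix $K$, $D$, and $T$. An *algorithm* maps $\tilde q$ to a policy. Let $W(s,\varepsilon)$ be the supremum of its regret over $(s,\varepsilon)$-benign pairs. Let $W^{\mathrm{del}}(s,\varepsilon)\le W(s,\varepsilon)$ be the supremum over the smaller class in Lemma 3.2. Thus $W_0=W^{\mathrm{del}}(0,0)$ is its worst regret in conditionally benign environments with exact marginals.

### 5.2 The Cost of Each Kind of Violation

**Theorem 5.1.** *With $c=1/768$, every algorithm satisfies, for all $s\ge1$ and $\varepsilon>0$:*

*(a) $W_0>\min\{T,\sqrt{DT}\}/512$;*

*(b) $W^{\mathrm{del}}(s,0)\ge c\min\{T,\ sDT/W_0,\ KT/W_0\}$;*

*(c) $W^{\mathrm{del}}(0,\varepsilon)\ge c\min\{T,\ \varepsilon T,\ KT/W_0\}$.*

Part (a) is the classical bandit lower bound. Parts (b) and (c) show that Corollary 4.4(a) is tight even on the smaller class. In particular, for $1\le s\le K/D$, the minimax regret with $s$ invalid suboptimal actions has order $\min\{T,\sqrt{sDT}\}$. The dependence is on the product $sD$, not the sum $s+D$.

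### 5.3 The Pareto Frontier

**Theorem 5.2.** *There is a universal constant $C$ such that, for every algorithm, some admissible profile satisfies*
$$\min\{T,\ B_s+\varepsilon T,\ B_{m-1}\}\le C\,W(s,\varepsilon)\qquad\text{for all }s\ge0,\ \varepsilon\ge0.$$

By Theorem 4.3, Pool-MD with this profile matches the given algorithm up to a constant on all the classes simultaneously. Condition (2.1) therefore describes the entire frontier.

The logarithm in Corollary 4.4(b) is also necessary. Suppose that $W(0,0)\le b$ and that $W(s,0)\le\kappa sDT/b\le T/512$ for $1\le s<m$. Then inequality (B.1) below forces $\kappa\ge(\log m)/1536$.

## 6 Related Work

Lu et al. [15] obtained regret $\tilde O(\sqrt{DT})$ under known causal structure. Bilodeau et al. [2] introduced the adaptivity problem, approximate marginals, and the use of a test that switches permanently to a standard algorithm. Liu et al. [14] found the two-class frontier up to logarithms. They also gave rank-dependent and gap-dependent bounds for conditionally benign environments, which our results do not subsume, and they analyzed approximate marginals for a separate elimination algorithm.

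Eldowa et al. [6] studied the benign model under the name of mediator feedback. Drazkowski et al. [5] applied Tsallis regularization to the induced context distribution and obtained adversarial regret $O(\sqrt{\min\{K,D\}T})$ under exact separation and known marginals. The logarithm-free rate in that case is therefore already known. Theorems 4.3 and 4.6 extend it to imperfect separation.

Uniform misspecification has been studied in linear bandits [7, 13], where its cost is generally $\varepsilon T$ times the square root of the dimension. Observing the context lets us avoid that factor. Allowing a few unknown, arbitrarily large violations parallels work on invalid instruments [10].

Several of our tools come from elsewhere. The mirror descent step uses the Tsallis entropy [1, 17]. Lattimore [11] characterized unequal regret guarantees across arms by a reciprocal-sum condition, of which (2.1) is an analogue. Biasing an algorithm's scores to obtain unequal guarantees appears in [4, 7, 11, 16]. Feeding a simulated learner from queues is a device used for delayed feedback by Joulani et al. [9]. Isolating an item by independent random groupings is familiar from sketching [3], and Herbster and Warmuth [8] analyzed projected updates against changing comparators. Our lower bounds apply the change-of-measure method of [2, 11, 14] to new environments.

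## 7 Discussion

The benefit of an observed $d$-separator degrades gradually as interventions violate it, and one inequality describes all the attainable trade-offs.

Three limitations remain. First, as in [14], our lower bounds take the worst case over marginals, so particular marginals may permit more. Second, Theorem 5.2 uses the one-sided form of Definition 3.1. For the smaller classes of Lemma 3.2 we determine the trade-off for each single $s$, but we leave open whether the factor $\log(em)$ for all $s$ at once can be reduced. Third, we have not optimized the constants or evaluated Pool-MD empirically.

## Appendix A: Proofs of the Upper Bounds

Let $\sigma\le T$ be the last round of the main loop. We write $Q$ and $S_a$ for their final values, $J$ for the number of flagged actions, and $N_a$ for the number of plays of $a$ with a shared route. Put
$$\Gamma=\mathbb E\sum_{t\le\sigma}\langle p_t,\lambda\rangle,$$
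where $p_t$ is zero outside $\mathcal X_t$.

Let $\mathcal G_t$ be generated by the group labels and by $(A_r,\phi_r,Z_r,\tilde Z_r,\tilde Y_r)$ for $r\le t\wedge\sigma$. The event $\{t\le\sigma\}$ and the vector $p_t$ are $\mathcal G_{t-1}$-measurable. Statements about round $t$ are made on this event.

Summing a geometric series and applying (2.1) and (2.2) gives
$$\sum_{x\text{ shared}}\frac1{\lambda(x)}=4D\sum_{s<m}\ \sum_{i\ge0:\,2^i\le1/\rho_s}2^i\le8B_0,\qquad \sum_{x\text{ safe}}\frac1{\lambda(x)}\le B_0. \tag{A.1}$$

### A.1 One Step of Mirror Descent

For a finite set $\mathcal X$, a distribution $u$ on $\mathcal X$, and positive weights $w$, define
$$F_{\mathcal X}(u,w)=\sqrt T\sum_{x\in\mathcal X}\Big(\frac{u(x)}{\sqrt{w(x)}}+\sqrt{w(x)}\Big)\ge0.$$

**Lemma A.1.** *Let $\mathcal P$ be a compact convex set of distributions whose supports cover $\mathcal X$. Let $p$ minimize $\sum_x\big(p(x)/\sqrt{w(x)}-2\sqrt{p(x)}\big)$ over $\mathcal P$. Then $p$ is positive on $\mathcal X$. If $\ell\ge0$ and $1/\sqrt{w'}=1/\sqrt p+\ell/\sqrt T$, then for all $u\in\mathcal P$,*
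$$\langle p-u,\ell\rangle\le F_{\mathcal X}(u,w)-F_{\mathcal X}(u,w')+\frac1{\sqrt T}\sum_xp(x)^{3/2}\ell(x)^2.$$

*Proof.* Some point of $\mathcal P$ has full support. If $p$ had a zero coordinate, the directional derivative toward that point would be $-\infty$. Hence $p>0$.

First-order optimality gives $\sum_x(w^{-1/2}-p^{-1/2})(u-p)\ge0$. Therefore
$$F_{\mathcal X}(u,p)-F_{\mathcal X}(u,w)\le\sqrt T\sum_x\big(2\sqrt p-p/\sqrt w-\sqrt w\big)\le0.$$
Next, $\sqrt{w'}=\sqrt p/(1+y)$ with $y=\ell\sqrt{p/T}\ge0$, and $1/(1+y)\le1-y+y^2$. Thus
$$F_{\mathcal X}(u,w')-F_{\mathcal X}(u,p)\le\langle u-p,\ell\rangle+T^{-1/2}\sum_xp^{3/2}\ell^2.$$
Adding the two displays proves the claim. ∎

The lemma also supplies the standard algorithm used after round $\sigma$. Take $\mathcal X=\mathcal A$, the full simplex, initial weights $1/K$, and ordinary importance-weighted losses. The initial potential is $2\sqrt{KT}$, and the last term in the lemma has mean at most $\sqrt{K/T}$ per round. The regret over at most $T$ rounds is therefore at most $3\sqrt{KT}$.

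### A.2 Reading from the Queues

For a safe or quarantine cell $x$ of action $a$, let $\underline\theta(x)=\mu_a$. For a shared cell, let
$$\underline\theta(z,i,g)=\min\{\theta_a(z):h_i(a)=g,\ q_a(z)>0\},$$
where an empty minimum equals $1$.

**Lemma A.2.** *For $x\in\mathcal X_t$, we have $\mathbb E[\mathbb I\{x_t=x\}\tilde Y_t\mid\mathcal G_{t-1}]\ge p_t(x)\underline\theta(x)$.*

*Proof.* By construction, $x_t$ has conditional law $p_t$. If $x$ is a safe or quarantine cell of $a$, then $\{x_t=x\}$ is decided before $(Z_t,Y_t)$ is drawn. On that event $\tilde Y_t=Y_t$, which has mean $\mu_a$.

For shared cells, we claim that given $\mathcal G_{t-1}$ and $(A_t,\phi_t,Z_t,\tilde Z_t)$, the unread rewards $Y_r$ with $r\le t$ are independent, with laws $\nu_{A_r}(Y\mid Z=Z_r)$. This follows by induction from three observations.

- The tuple $(A_t,\phi_t,Z_t,\tilde Z_t)$ is conditionally independent of the earlier unread rewards given $\mathcal G_{t-1}$.
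- Given all these variables, $Y_t$ has the stated law.
- The index of the entry read is determined by the routes and contexts, so reading it leaves the conditional law of the other entries unchanged.

An entry read from $x=(z,i,g)$ comes from a round $r$ with $Z_r=z$ and $h_i(A_r)=g$. Its conditional mean is thus at least $\underline\theta(x)$. An empty queue returns $1\ge\underline\theta(x)$. ∎

**Lemma A.3.** $\mathbb EQ\le8B_0+2\Gamma+\sum_a\varepsilon_a\mathbb EN_a$.

*Proof.* Only reads from shared cells can fail. For such a cell $x$, let
$$\xi_t(x)=\mathbb I\{x_t=x\}-\mathbb I\{\phi_t(Z_t)=x\},$$
and let $Q_n(x)$ count its failed reads through round $n$. Its queue length after round $n$ is $Q_n(x)-\sum_{t\le n}\xi_t(x)$. This is nonnegative, and it is zero whenever $Q_n(x)$ has just increased. Hence
$$Q_\sigma(x)=\max_{0\le n\le\sigma}\sum_{t\le n}\xi_t(x).$$

Let $\beta_t(x)=\mathbb E[\xi_t(x)\mid\mathcal G_{t-1},A_t,\phi_t]$. Shared routes are injective, so $\sum_x|\beta_t(x)|$ equals $\varepsilon_{A_t}$ if $\phi_t$ is shared, and equals $0$ otherwise. Since $\xi_t(x)^2\le2\,\mathbb I\{x_t=x\}-\xi_t(x)$,
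$$v_x:=\mathbb E\sum_{t\le\sigma}\xi_t(x)^2\le\mathbb E\sum_{t\le\sigma}\big(2p_t(x)+\beta_t(x)^-\big).$$
Doob's $L^2$ inequality, applied to the stopped martingale with increments $\xi_t(x)-\beta_t(x)$, gives
$$\mathbb EQ_\sigma(x)\le\mathbb E\sum_{t\le\sigma}\beta_t(x)^++2\sqrt{v_x}\le\mathbb E\sum_{t\le\sigma}\beta_t(x)^++\frac1{\lambda(x)}+\lambda(x)v_x.$$
Now sum over shared cells, using $\lambda\le1$ and (A.1). ∎

### A.3 Controlling Inaccurate Marginals

**Lemma A.4.** *If $s<m$ and at most $s$ actions have $\varepsilon_a>\varepsilon$, then*
$$\mathbb EJ/\rho_0\le2B_s+\varepsilon T,\qquad\sum_a\varepsilon_a\mathbb EN_a\le5B_s+\varepsilon T.$$

*Proof.* Write $S_a=N_a(q_a-\tilde q_a)+M_a$, where $M_a$ sums $e_{Z_t}-q_a$ over the shared plays of $a$. Orthogonality of martingale increments gives $\mathbb E\|M_a\|_2^2\le\mathbb EN_a$.

The vector $S_a$ stops changing when $a$ is flagged. A flagged action therefore has $\varepsilon_aN_a+\|M_a\|_2>2/\rho_0$, and so
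$$\mathbb I\{a\text{ is flagged}\}\le\rho_0\varepsilon_aN_a+\rho_0^2\|M_a\|_2^2.$$
Use this bound when $\varepsilon_a\le\varepsilon$, and bound the other indicators by one. This gives
$$\mathbb EJ/\rho_0\le sT/B_0+\varepsilon T+B_0,$$
and the first claim follows from (2.2).

The stopping rule also ensures $\|S_a\|_2\le2/\rho_0+\sqrt2\le4/\rho_0$. By Cauchy–Schwarz,
$$\varepsilon_a\mathbb EN_a\le\sqrt D\,\mathbb E\|S_a-M_a\|_2\le\sqrt D\big(4/\rho_0+\sqrt{\mathbb EN_a}\big).$$
By (2.2), the actions with $\varepsilon_a>\varepsilon$ thus contribute at most $4s\sqrt D\,T/B_0+\sqrt{sDT}\le5B_s$. The remaining actions contribute at most $\varepsilon T$. ∎

### A.4 Decomposing the Regret

Call $(u_t)$ a *comparator* if $u_t\in\mathcal P_t$ is $\mathcal G_{t-1}$-measurable and the sequence changes at most once, to $e_{a^\bullet}$ immediately after some action $a$ is flagged. Define
$$V=\mathbb E\Big[T\langle u_1,\lambda\rangle+\sum_{t\le\sigma}\big(\mu^*-\langle u_t,\underline\theta\rangle+5\langle u_t,\lambda\rangle\big)\Big].$$

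**Lemma A.5.** *For every comparator,*
$$R_\nu(T)\le V+38B_0+2\,\mathbb EJ/\rho_0+2\,\mathbb EQ-4\Gamma.$$

*Proof.* Let $w_t$ denote the weights at the start of round $t$. We track the potential $F_{\mathcal X_t}(u_t,w_t)$. By (A.1), its initial value is at most $T\langle u_1,\lambda\rangle+9B_0$.

The set $\mathcal X_t$ changes only when an action is flagged. Some cells may then leave, which cannot increase the potential. One quarantine cell enters with its initial weight $1/(T\rho_0^2)$, which adds $1/\rho_0$. If the comparator moves to that cell, this adds at most a further $T\rho_0=B_0$. Summing Lemma A.1 therefore gives
$$\sum_{t\le\sigma}\langle p_t-u_t,\hat\ell_t\rangle\le T\langle u_1,\lambda\rangle+10B_0+\frac J{\rho_0}+\frac1{\sqrt T}\sum_{t\le\sigma}\sum_{x\in\mathcal X_t}p_t(x)^{3/2}\hat\ell_t(x)^2. \tag{A.2}$$

We have $\mathbb E[\hat\ell_t(x)^2\mid\mathcal G_{t-1}]\le1/p_t(x)+35$ and
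$$\sqrt{p_t(x)/T}\le\lambda(x)p_t(x)+\frac1{4T\lambda(x)}.$$
The last term of (A.2) consequently has mean at most
$$\Gamma+\tfrac14\big(9B_0+\mathbb EJ/\rho_0\big)+35\sqrt T.$$
Here $35\sqrt T\le25B_0$, because $B_0\ge\sqrt{2T}$.

On the left of (A.2), $\langle p_t,\hat\ell_t\rangle=1-\tilde Y_t+5\langle p_t,\lambda\rangle$. By Lemma A.2,
$$\mathbb E[\langle u_t,\hat\ell_t\rangle\mid\mathcal G_{t-1}]\le1-\langle u_t,\underline\theta\rangle+5\langle u_t,\lambda\rangle.$$
Taking expectations in (A.2) and rearranging yields
$$\mathbb E\sum_{t\le\sigma}(\mu^*-\tilde Y_t)\le V+38B_0+2\,\mathbb EJ/\rho_0-4\Gamma.$$

Each real reward is nonnegative and is read at most once, so $\sum_{t\le\sigma}\tilde Y_t\le\sum_{t\le\sigma}Y_t+Q$. Finally, $\sigma<T$ implies $Q\ge3\sqrt{KT}$. The regret after round $\sigma$ is therefore at most $3\sqrt{KT}\,\mathbb P(\sigma<T)\le\mathbb EQ$. Adding these two costs proves the lemma. ∎

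### A.5 Proof of Theorem 4.3

**Arbitrary pairs.** We may assume $B_{m-1}\le T$, so the safe cells exist. Let $u_t$ be the point mass at the safe cell of an optimal action. Then $V\le6B_{m-1}$. By (2.2),
$$J/\rho_0\le KT/B_0\le B_{m-1},\qquad Q\le3\sqrt{KT}+1\le4B_{m-1}.$$
Lemma A.5 gives $R_\nu(T)\le(6+38+2+8)B_{m-1}=54B_{m-1}$.

**$(s,\varepsilon)$-benign pairs.** We may assume $s<m$ and $B_s\le T$. Let $a^*$ be as in Definition 3.1, and put $i_0=\lfloor\log_2(1/\rho_s)\rfloor$.

Call level $i$ *clean at $z$* if no action that $\varepsilon$-undercuts $a^*$ at $z$ has the same level-$i$ label as $a^*$. For $i\le i_0$ we have $n_i\ge s+1$. Such a level therefore fails to be clean at $z$ with probability at most $s/(4n_i)\le1/4$, independently across levels.

Let $I(z)$ be the largest level in $\{1,\dots,i_0\}$ that is clean at $z$, or $0$ if there is none. Then $\mathbb P(I(z)\le i_0-j)\le4^{-j}$, and so
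$$\mathbb E\,2^{-I(z)}\le2^{-i_0}\Big(1+\sum_{j\ge1}2^{j-1}4^{-j}\Big)\le3\rho_s.$$

Let $\phi^*$ be the shared route of $a^*$ with levels $I(\cdot)$, and let $u$ be its nominal law. Then $u$ is $\mathcal G_0$-measurable and $\mathbb E\langle u,\lambda\rangle\le3\rho_s$. For every $z$,
$$\underline\theta(\phi^*(z))\ge\theta_{a^*}(z)-\varepsilon-2^{-I(z)}.$$
Indeed, the right side is nonpositive if $I(z)=0$ or $q_{a^*}(z)=0$. In every other case the inequality holds because the level is clean.

We also have $\mu^*\le\sum_z\tilde q_{a^*}(z)\theta_{a^*}(z)+\varepsilon/2$, since $\varepsilon_{a^*}\le\varepsilon$ and $\theta_{a^*}$ takes values in $[0,1]$. Combining these inequalities,
$$\mu^*-\langle u,\underline\theta\rangle\le\tfrac32\varepsilon+\langle u,\lambda\rangle.$$

Take $u_t=u$ while $a^*$ is unflagged, and the point mass at its quarantine cell afterwards. A summand of $V$ is at most $\frac32\varepsilon+6\langle u,\lambda\rangle$ before the flag, and it equals $5\rho_0$ after. Thus
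$$V\le7T\,\mathbb E\langle u,\lambda\rangle+5B_0+\tfrac32\varepsilon T\le26B_s+\tfrac32\varepsilon T.$$

Lemmas A.3 and A.4 give $\mathbb EQ\le13B_s+\varepsilon T+2\Gamma$ and $\mathbb EJ/\rho_0\le2B_s+\varepsilon T$. When these are substituted into Lemma A.5, the terms in $\Gamma$ cancel, leaving
$$R_\nu(T)\le(26+38+4+26)B_s+\big(\tfrac32+2+2\big)\varepsilon T\le94B_s+6\varepsilon T.$$
∎

### A.6 Proof of Corollary 4.4

Take nonnegative, nonincreasing weights with $\omega_0=1/2$ and $\sum_{j<m}\omega_j\le1$. With the convention $D/0=\infty$, set
$$B_j=\max\big\{2b,\ (T/b)\min\{D/\omega_j,\,2K\}\big\}.$$
Then $B_0=2b$ and $B_{m-1}\le2b+2KT/b$. Since $Dm\le2K$,
$$DT\sum_{j<m}\frac1{B_j}\le b\sum_{j<m}\Big(\omega_j+\frac D{2K}\Big)\le2b,$$
so the profile is admissible.

For $j\ge1$, choose $\omega_j=\mathbb I\{j\le s\}/(2s)$ in part (a) and $\omega_j=1/(2j\log(em))$ in part (b). Theorem 4.3 gives the claims for $s<m$. For $s\ge m$ they follow from the worst-case bound, because then $K\le sD$. ∎

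### A.7 Proof of Theorem 4.6

In this variant, $\tilde Y_t=Y_t$, $Q=J=0$, and $\sigma=T$. Since the marginals are exact, $x_t$ still has conditional law $p_t$. Each reward is read in the round that produces it, so Lemma A.2 holds with $\underline\theta$ computed from $\nu^t$.

Lemma A.5 then holds with this time-dependent $\underline\theta$, and with $\mu^*$ replaced in round $t$ by the mean of $a^*$ under $\nu^t$. In Appendix A.5, define clean levels using all actions that $\varepsilon$-undercut $a^*$ at $z$ in at least one round. Both bounds on $V$ are unchanged, and the theorem follows. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 A Testing Lemma

Let $T_a$ denote the number of plays of action $a$.

**Lemma B.1.** *Let $0<\Delta\le1/32$. Suppose that $\nu$ and $\nu'$ differ only at $a$, with $\mathrm{KL}(\nu_a\|\nu'_a)\le18\Delta^2$. Suppose that $a$ has suboptimality gap $\Delta$ in $\nu$, and that every other action has gap at least $\Delta/2$ in $\nu'$. If a policy has regret at most $T\Delta/16$ in both environments, then $\Delta\,\mathbb E_\nu T_a\ge1/(24\Delta)$.*

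*Proof.* Markov's inequality gives $\mathbb P_\nu(T_a\ge T/2)\le1/8$ and $\mathbb P_{\nu'}(T_a<T/2)\le1/4$. The laws of the two histories thus have total variation distance at least $5/8$. Their KL divergence equals $\mathbb E_\nu[T_a]\,\mathrm{KL}(\nu_a\|\nu'_a)$ by the chain rule [12, Lemma 15.1]. Pinsker's inequality now yields
$$18\Delta^2\,\mathbb E_\nu T_a\ge2(5/8)^2>3/4.$$
∎

Each alternative below raises one Bernoulli parameter by $2\Delta$, to a value $y\in[1/2,5/8]$. The divergence is then at most $4\Delta^2/(y(1-y))\le18\Delta^2$, as required. We always supply the marginals of the base environment, so the algorithm uses the same policy there and in the alternatives.

Identify $\mathcal Z$ with $\{0,\dots,D-1\}$. For $z\ne0$, let $\mathsf G(z,\alpha,\theta)$ be the following law: with probability $\alpha$, $Z=z$ and $Y\sim\mathrm{Ber}(\theta)$; otherwise $(Z,Y)=(0,0)$. Actions left unspecified always produce $(0,0)$.

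### B.2 Proof of Theorem 5.1

**(a)** Let $\Delta=\min\{1,\sqrt{D/T}\}/32$, and suppose that $W_0\le T\Delta/16$. For each $z\ne0$, let one action always produce context $z$ with reward $\mathrm{Ber}(1/2-\Delta)$. Let all remaining actions produce context $0$ with reward $\mathrm{Ber}(1/2)$.

This environment is conditionally benign, and it remains so when one of the $D-1$ smaller means is raised to $1/2+\Delta$. Summing Lemma B.1 over these actions gives
$$W_0\ge\frac{D-1}{24\Delta}\ge\frac23\sqrt{DT}>\frac{T\Delta}{16},$$
a contradiction.

**(b)** Let $U=W^{\mathrm{del}}(s,0)\ge W_0$. We may assume $U\le T/512$. Set $\Delta=16U/T$. Give a reference action $o$ the law $\mathsf G(1,1,1/2)$. Choose
$$n=\min\{K-1,\ s(D-1)\}\ge\tfrac12\min\{K,sD\}$$
test actions. Assign at most $s$ of them to each $z\ne0$, with law $\mathsf G(z,1-2\Delta,1/2)$. This environment is conditionally benign, and every test action has gap $\Delta$.

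Raise the parameter $\theta$ of one test action to $1/2+2\Delta$. Its mean becomes at least $1/2+\Delta/2$. Deleting $o$ and the other test actions assigned to its context removes at most $s$ suboptimal actions and leaves a conditionally benign environment. Lemma B.1 thus applies to every test action, giving
$$W_0\ge\frac n{24\Delta}=\frac{nT}{384U}.$$

**(c)** Let $U=W^{\mathrm{del}}(0,\varepsilon)\ge W_0$. We may assume $U\le\min\{T/512,\ \varepsilon T/64\}$. Set $\Delta=16U/T$. Give $o$ the law $\mathsf G(1,1/2,1)$, and give every other action the law $\mathsf G(1,1/2-\Delta,1)$.

Changing one of the latter laws to $\mathsf G(1,1/2+\Delta,1)$ preserves the conditionally benign property and changes one marginal by $4\Delta\le\varepsilon$ in $\ell_1$. Lemma B.1 gives $W_0\ge(K-1)T/(384U)$. ∎

### B.3 Proof of Theorem 5.2

Write $U_s=W(s,0)$. This sequence is nondecreasing, and $U_0\ge W_0>0$. If $U_0>T/512$, any admissible profile works. Otherwise, let $n$ be the largest index in $\{0,\dots,m-1\}$ with $U_n\le T/512$.

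**The reciprocal sum.** For $1\le k\le n$, let $\Delta_k$ be the smallest integer power of two that is at least $16U_k/T$. Then $\Delta_k\le1/32$ and $\Delta_k<32U_k/T$.

Give $o$ the law $\mathsf G(1,1,1/2)$. For each $z\ne0$ and $1\le k\le n$, introduce an action $(z,k)$ with law
$$\mathsf G\big(z,\ \alpha_k,\ \tfrac12+2\Delta_k\big),\qquad\alpha_k=\frac{1-2\Delta_k}{1+4\Delta_k}\ge\frac34.$$
There are enough actions, because $(D-1)n\le D(m-1)\le K-1$. Action $(z,k)$ has mean $1/2-\Delta_k$. The action $o$ is optimal and no action undercuts it, so the regret in this environment is at most $U_0$.

Now raise the parameter $\theta$ of $(z,k)$ to $1/2+4\Delta_k$. Its mean becomes at least $1/2+\Delta_k/2$. Let $k'\le n$ be the last index with $\Delta_{k'}=\Delta_k$. For $j>k'$ we have $\Delta_j\ge2\Delta_k$, so $(z,j)$ does not undercut the new optimal action. Its only possible undercutters at $z$ are $o$ and the $k'-1$ other actions $(z,j)$ with $j\le k'$. It has none at context $0$.

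The alternative is therefore $(k',0)$-benign, and the regret there is at most $U_{k'}\le T\Delta_k/16$. Applying Lemma B.1 to every $(z,k)$ gives
$$U_0\ge(D-1)\sum_{k=1}^n\frac1{24\Delta_k}\ge\frac{DT}{1536}\sum_{k=1}^n\frac1{U_k}. \tag{B.1}$$
Since $U_0\le T/512$, Theorem 5.1(a) gives $DT/U_0\le2^{18}U_0$. Together with (B.1), this shows that
$$DT\sum_{k=0}^n\frac1{U_k}\le2^{19}U_0.$$

**The profile.** Let $H=\max\{U_0,\,KT/U_0\}$. Define
$$B_s=2^{10}\min\{U_s,H\}\quad(s\le n),\qquad B_s=2^{10}H\quad(n<s<m).$$
This sequence is nondecreasing. Since $Dm\le2K$,
$$DT\sum_{s<m}\frac1{B_s}\le2^{-10}\Big(2^{19}U_0+\frac{DmT}H\Big)\le2^{10}U_0=B_0,$$
so it is admissible.

**Domination.** For every $s\ge0$ we have $\min\{T,B_s\}\le2^{10}U_s$. This follows from the definition of $B_s$ if $\min\{s,m-1\}\le n$, and from $U_s>T/512$ otherwise. Also, $B_{m-1}\le2^{10}(U_0+KT/W_0)$. By Theorem 5.1(c) and the monotonicity of $W$,
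$$\begin{aligned}
\min\{T,\ B_s+\varepsilon T,\ B_{m-1}\}
&\le\min\{T,B_s\}+\min\{T,\ \varepsilon T,\ B_{m-1}\}\\
&\le2^{10}\big(U_s+U_0+\min\{T,\ \varepsilon T,\ KT/W_0\}\big)\\
&\le2^{10}(2+768)\,W(s,\varepsilon).
\end{aligned}$$
The theorem holds with $C=2^{20}$. ∎
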